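# Fast Robust Sparse Mean Estimation Without Extra Samples

Claude

*Autonomous unpublished manuscript*

**Abstract.** We consider estimating the $k$-sparse mean of a $d$-dimensional Gaussian when an adversary replaces an $\varepsilon$-fraction of the samples. Li showed that $n=O(k^2\log d/\varepsilon^2)$ samples give error $O(\varepsilon\sqrt{\log 1/\varepsilon})$ in polynomial time. At this sample size, previous algorithms take time $\Omega(d^2)$. We obtain the same sample size and error in polynomially subquadratic time whenever $k=d^a$ for a fixed $0<a<1/2$ and $\varepsilon\ge d^{-o(1)}$. For $k\ge d^{0.262}$ our running time is $O(nd^{1+\gamma})$ for every fixed $\gamma>0$, which is almost linear in the size of the input.

## 1 Introduction

A sparse mean can be learned from far fewer samples than there are dimensions. With clean data it can also be learned in linear time, by averaging the samples and keeping the $k$ largest coordinates. A single outlier ruins this estimator.

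Li [Li17], and independently Du, Balakrishnan and Singh (see [BDLS17]), gave polynomial-time estimators that tolerate an $\varepsilon$-fraction of arbitrary outliers. Li's estimator has error $O(\varepsilon\sqrt{\log1/\varepsilon})$ from $O(k^2\log d/\varepsilon^2)$ samples. There is strong evidence that neither bound can be substantially improved in polynomial time [DKS17, BB20].

The running time is much less well understood. Algorithms with this sample size inspect the whole $d\times d$ covariance matrix, which can be far larger than their input. The known subquadratic algorithms [Pen24, IP26] need polynomially more samples. Whether nearly linear time is possible is a well-known open problem [Pen24, Question 1.3]. We study the following form of it.

**Question 1.1.** Given only $O(k^2\log d/\varepsilon^2)$ corrupted samples, can we estimate a sparse mean in about the time needed to read them?

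### 1.1 Our Contribution

We answer yes for $k\ge d^{0.262}$, and we break the quadratic barrier for every smaller power of $d$.

**Theorem 1.2** (informal, see Theorem 2.2 and Corollary 2.3). *Fix $\gamma>0$ and let $d^\gamma\le k\le\sqrt d$. From $O(k^2\log d/\varepsilon^2)$ many $\varepsilon$-corrupted samples of $\mathcal N(\mu,I)$ with $\mu$ $k$-sparse, one can estimate $\mu$ to error $O(\varepsilon\sqrt{\log 1/\varepsilon})$ in time*

$$
O(\varepsilon^{-2}d^{\gamma})\cdot\begin{cases} d^2/k^2 & k\le d^{1/5},\\ d^{1.6} & d^{1/5}\le k\le d^{0.262},\\ k^2d & k\ge d^{0.262}.\end{cases}
$$

For example, take constant $\varepsilon$ and $k=d^{1/3}$. The input has size $\widetilde O(d^{5/3})$, and we use time $O(d^{5/3+\gamma})$. For $k>\sqrt d$, dense algorithms already run in nearly linear time at this sample size.

The exponents above use the 2026 bounds for rectangular matrix multiplication, but the saving does not come from those bounds alone. Earlier algorithms at this sample size write down $d^2$ numbers however fast matrices are multiplied. With only the older bounds of [VXXZ24], we still obtain $d^2/k^2$ for $k\le d^{0.137}$.

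We claim no improvement for $k=d^{o(1)}$, and we do not treat the sparse PCA results of [Li17]. Almost-linear time for smaller powers of $d$ remains open. Below $k=d^{1/4}$ it would beat $d^{3/2}$, which is the best bound we know for the related light bulb problem [KKK18, Ope26].

**Techniques.** Join two coordinates when their empirical correlation exceeds roughly $\varepsilon/k$. In the simplest case, outliers that hide the mean create a $k$-clique in this graph. A random set of about $d/k$ vertices meets the clique, which suggests a running time of $(d/k)^2$. There are three obstacles.

First, the harmful correlations need not form a clique. They may be few and large, or unevenly distributed. We replace the coordinates by $O(d)$ fixed linear measurements, called *probes*. In the graph on probes, every sparse direction of abnormal variance uses a coordinate with about $k$ neighbors of degree about $k$. Sampling can find such coordinates.

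Second, the adversary can create many decoy vertices of high degree. These let us remove outliers, but there may be about $k$ rounds of removal, and we cannot afford a full search in each. We use tests of geometrically increasing cost. A test that costs a $1/L$ fraction of our budget is acted on only if it removes about $\varepsilon n/L$ points. An anti-concentration argument shows that some test always succeeds.

Third, cheap rounds are too small to benefit fully from fast matrix multiplication. We therefore share one random sample among all rounds, and use rejection sampling so that this sample does not influence the graph.

At the end, fewer than $k^2$ suspicious coordinates remain. A dense robust estimator handles these, and the filtered average handles the rest.

### 1.2 Related Work

Filtering originates in [DKKLMS16]. Diakonikolas, Kane, Karmalkar, Price and Stewart [DKKPS19] replaced the semidefinite programs of [Li17, BDLS17] by a filter running in time $d^2\,\mathrm{poly}(k,\log d,1/\varepsilon)$. We use their idea of scoring points with sparse quadratic forms of small Frobenius norm. For dense means, nearly linear time is known [CDG19, DHL19, DKPP22].

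The closest work is by Pensia [Pen24]. For an integer $q$, his algorithm takes $O((k/\varepsilon)^{2q}\log d)$ samples and time $d^{1.62+3/q}\,\mathrm{poly}(\log d,(k/\varepsilon)^q)$. This bound is subquadratic only for $q\ge8$, and hence with at least $k^{16}$ samples. We follow the same broad plan: filter while there are many correlations, then solve a dense problem on few coordinates. Iakovidis and Pensia [IP26] obtain quadratic and subquadratic algorithms for broader classes of distributions. For dimension-independent error, their running times contain a factor $k^{O(\log k)}$. Both papers focus on very small $k$.

Several other ingredients have precedents. Sampling $d/k$ vertices is used for planted clique in [RS19, MAC20]. Summing groups of variables before a matrix product appears in [Pag13, Val15]. Our lazy updates follow the binary scheme of Bentley and Saxe [BS80].

## 2 Definitions

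For a matrix, $\|\cdot\|$, $\|\cdot\|_F$ and $\|\cdot\|_1$ are the spectral, Frobenius and entrywise $\ell_1$ norms. For a vector, $\|x\|_{2,k}$ is the $\ell_2$ norm of its $k$ largest coordinates in absolute value. Real arithmetic, comparisons, and uniform or Gaussian random draws have unit cost. We write $\omega(x,y,z)$ for the exponent of multiplying a $d^x\times d^y$ matrix by a $d^y\times d^z$ matrix.

**Definition 2.1** ($\varepsilon$-corruption). An $\varepsilon$-corrupted sample is obtained from $n$ independent draws by letting an adversary, who sees them all, replace at most $\varepsilon n$ of them. Unchanged points are *good* and the others are *bad*.

**Theorem 2.2** (Fast robust sparse mean estimation). *There are absolute constants $\varepsilon_0,C>0$ such that for every $\gamma\in(0,1/2)$ there is a $C_\gamma$ with the following property. Let $d$ be sufficiently large in terms of $\gamma$, let $k=d^a$ with $\gamma\le a\le 1/2$, let $0<\varepsilon\le\varepsilon_0$, and let*

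$$
C_\gamma\,\frac{k^2\log d}{\varepsilon^2\log^2(1/\varepsilon)}\le n\le d^{1/\gamma}.
$$

*Given an $\varepsilon$-corrupted sample of size $n$ from $\mathcal N(\mu,I)$ with $\mu$ $k$-sparse, a randomized algorithm returns $\widehat\mu$ such that $\|\widehat\mu-\mu\|_2\le C\varepsilon\sqrt{\log1/\varepsilon}$ with probability at least $1-1/d$. It runs in time $O_\gamma\big((n/k^2)\,d^{\theta(a)+\gamma}\big)$, where*

$$
\theta(a)=\max\{\omega(1-a,2a,1-a),\ \ \omega(a,2a,1),\ \ a+\omega(1-2a,a,1-a)\}.
$$

**Corollary 2.3.** *Let $a_*=1/(1+2\sqrt2)<0.262$. Then*

$$
\theta(a)\le\begin{cases}2-2a & a\le 1/5,\\ 1+a+\frac{(1-a)^2}{8a} & 1/5\le a\le a_*,\\ 1+2a & a_*\le a\le1/2.\end{cases}
$$

*In particular, the running time is $O_\gamma(nd^{1+\gamma})$ for $a\ge a_*$.*

## 3 Preliminaries

### 3.1 Conventions

We fix

$$
\ell=\log d,\qquad \eta=\varepsilon\sqrt{\log1/\varepsilon},\qquad \lambda=\varepsilon\log(1/\varepsilon),\qquad \rho=\lambda/k,\qquad b=\lceil d^\beta\rceil,
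$$

where $\beta$ is a sufficiently small absolute multiple of $\gamma$. Thus $k\ge b^{100}$, $n\ge C_\gamma\ell/\rho^2$, $\log n=\Theta(\ell)$ and $\log(1/\varepsilon)=O(\ell)$. Also, $b$ exceeds any fixed power of $\ell$.

Hidden constants may depend on $\gamma$, but not on $C_\gamma$. Those in $O(\eta)$, $O(\lambda)$ and $b^{O(1)}$ are absolute. "With high probability" (w.h.p.) means with failure probability smaller than every fixed power of $1/d$. We take union bounds over polynomially many such events without comment. The standard tail, net and VC bounds we use are in [Ver18].

### 3.2 Dense robust estimation

Points $z_1,\dots,z_n\in\mathbb R^m$ are *$(\varepsilon,\zeta)$-stable about $\delta$* if the following holds for all $w\in[0,1]^n$ with $\sum w_i\ge(1-\varepsilon)n$. The $w$-weighted average of $z_i-\delta$ has norm at most $\zeta$, and that of $(z_i-\delta)(z_i-\delta)^T$ is within $\zeta^2/\varepsilon$ of $I$ in spectral norm.

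**Fact 3.1** ([DKPP22, Theorem 3.2]). *There is an absolute constant $C_0\ge2$ such that the following holds for small $\varepsilon$ and $\zeta\ge C_0\varepsilon$. Given an $\varepsilon$-corruption of $n$ points in $\mathbb R^m$ that are $(C_0\varepsilon,\zeta)$-stable about $\delta$, one can estimate $\delta$ to error $O(\zeta)$ with probability $1-\tau$, in time $nm\,\mathrm{polylog}(m,n,1/\varepsilon,1/\tau)$.*

### 3.3 Matrix multiplication

The function $\omega$ is symmetric, monotone, homogeneous and convex [LR83]. It satisfies $\omega(x,y,0)=x+y$ and $\omega(x,y,z+t)\le\omega(x,y,z)+t$. By rounding to a finite grid, a product of shape $(d^x,d^y,d^z)$ costs $O(b\,d^{\omega(x,y,z)})$, uniformly over bounded $x,y,z$.

**Fact 3.2** ([Uzn26, Corollary 1.2], building on [Ope26]; see also [AvdBZ26]). *We have $\omega(1,s,1)=2$ for $0\le s\le1/2$, and $\omega(1,s,1)\le1+s+\frac1{4s}$ for $s\ge1/2$.*

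This fact is used only in the following proof.

*Proof of Corollary 2.3.* The first term of $\theta$ is $(1-a)\,\omega(1,\frac{2a}{1-a},1)$. It equals $2-2a$ for $a\le1/5$ and is at most $1+a+(1-a)^2/(8a)$ otherwise. The latter is at most $1+2a$ exactly when $a\ge a_*$.

The second term is at most $\omega(a,2a,2a)+1-2a=1+2a$.

For $a\le1/4$, the third term is at most $2a+\omega(1-2a,a,1-2a)=2-2a$, which is at most the first term. It is at most $3/2$ at both $a=1/4$ and $a=1/2$. By convexity it is at most $3/2\le1+2a$ in between. ∎

### 3.4 Anti-concentration

**Lemma 3.3.** *Let $Y$ be a sum of independent variables, each within $K$ of its mean. If $|\mathbb EY|\ge K$, then $\Pr[|Y|\ge|\mathbb EY|/2]\ge1/50$.*

*Proof.* Let $m=\mathbb EY$ and $v=\operatorname{Var}Y$. Then $\mathbb E(Y-m)^4\le3v^2+K^2v$, so

$$\mathbb EY^4\le8(m^4+3v^2+m^2v)\le24(\mathbb EY^2)^2.$$

The Paley–Zygmund inequality gives $\Pr[Y^2\ge\mathbb EY^2/4]\ge(9/16)/24>1/50$. ∎

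## 4 Sparse directions and concentration via probes

In this section we define the probes, show that they expose every sparse direction of abnormal variance, and state the concentration bounds we need.

### 4.1 The probes

A *block size* is a power $g$ of $b$ with $1\le g\le k$. The next lemma is proved in Appendix A.

**Lemma 4.1.** *For each block size $g$ one can sample twenty partitions of $[d]$ into "$g$-blocks", and for each $g$-block a list of at least $g$ vectors, called its probes, so that the following hold with probability $1-O(d^{-3})$.*

1. *The multiset $\mathcal F$ of all probes has size $N=O(d)$ and contains $e_1,\dots,e_d$. Each probe has norm at most $1$. The matrix $\Phi$ whose rows are the probes has $\|\Phi\|=O(1)$.*
2. *For every $y\in\mathbb R^d$, every $g$-block and every coordinate $r$ in it, at least $9/10$ of the block's probes satisfy $|\langle f,y\rangle|\ge c_g|y_r|$. Here $c_1=1$ and $c_g=c/\sqrt g$ for $g>1$, with $c=c(\gamma)\in(0,1)$.*
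3. *Every $R\subseteq[d]$ with $|R|g\le k$ meets at least $|R|/2$ of the $g$-blocks in one of the twenty partitions.*
4. *Computing $\Phi y$ takes time $O(bd)$. The construction, including a table of the nonzero entries of $\Phi\Phi^T$, takes time $\widetilde O(dk^2)$.*

We draw the probes once, independently of the data, and assume these properties hold.

### 4.2 The probe graph

**Definition 4.2.** The *probe graph* of a symmetric matrix $M$ joins $f,f'\in\mathcal F$ when $|f^TMf'|\ge\rho$. Loops are allowed. We write $\Gamma(f)$ for the neighborhood of $f$. A *hub* is a probe with at least $k/(5b^2)$ neighbors. A coordinate $r$ is *exposed* if $e_r$ is adjacent to at least $k/(5b^2)$ hubs.

The following theorem holds for all $M$ simultaneously. This matters because our matrices will depend on the probes.

**Theorem 4.3.** *If $|R|\le k$ and no coordinate of $R$ is exposed, then $\|M_{R,R}\|\le2k\rho=2\lambda$.*

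*Proof.* For $\tau\in\{\rho,2\rho,4\rho,\dots\}$, let $A_\tau$ be the $0/1$ matrix on $R\times R$ indicating $|M_{rr'}|\ge\tau$. Entrywise,

$$|M_{R,R}|\le\rho\mathbf 1\mathbf 1^T+\sum_\tau\tau A_\tau.$$

It suffices to prove $\tau\|A_\tau\|\le k\rho/\ell$ for every $\tau$. Indeed, this forces $A_\tau=0$ for $\tau>k\rho$, so the sum has at most $\ell$ nonzero terms.

Suppose the bound fails for some $\tau$, and view $A_\tau$ as a graph. The largest row sum of $A_\tau^2$ is at least $\|A_\tau\|^2$. Hence some $r\in R$ has neighbors whose degrees $d_1\ge d_2\ge\cdots$ sum to at least $(k\rho/\ell\tau)^2$. Since $\sum_{i\le k}1/i\le\ell$, some $id_i$ is at least a $1/\ell$ fraction of this sum. So $r$ has $D_1$ neighbors of degree at least $D_2$, where

$$1\le D_1,D_2\le k,\qquad D_1D_2\ge\frac{k^2\rho^2}{\ell^3\tau^2}.$$

Let $g_i$ be the largest power of $b$ not exceeding $\max\{1,k/(bD_i)\}$. Then $k/b^2\le D_ig_i\le k$. We claim that

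$$c_{g_1}c_{g_2}\tau\ge\rho. \tag{1}$$

This is clear if $g_1=g_2=1$. Otherwise $g_1g_2\le k^2/(bD_1D_2)$, so the left side is at least $c^2\rho\sqrt{b/\ell^3}\ge\rho$.

By Lemma 4.1(3), at least $D_1/2$ of the chosen neighbors of $r$ lie in distinct $g_1$-blocks of one partition. Fix such a neighbor $r'$ and its block $B$. The vector $Me_{r'}$ has $D_2$ coordinates of magnitude at least $\tau$. By parts (2) and (3), there is a set $F'$ of at least $0.45D_2g_2\ge0.45k/b^2$ probes $f'$ with $|e_{r'}^TMf'|\ge c_{g_2}\tau$.

Apply part (2) to each vector $Mf'$ and use (1). Each $f'\in F'$ is then adjacent to at least $9/10$ of the probes of $B$. By Markov's inequality, at least $8/10$ of the probes of $B$ are adjacent to at least half of $F'$, and these are hubs. Applying part (2) to $Me_r$ shows that at least $9/10$ of the probes of $B$ are adjacent to $e_r$.

Summing over blocks, $e_r$ is adjacent to at least $0.7g_1D_1/2\ge k/(5b^2)$ hubs. So $r$ is exposed, a contradiction. ∎

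### 4.3 Concentration

For $P\in\mathbb R^{\mathcal F\times\mathcal F}$, define the *score*

$$Q_P(y)=\sum_{f,f'}P_{ff'}\big(\langle f,y\rangle\langle f',y\rangle-\langle f,f'\rangle\big).$$

Let $\xi_1,\dots,\xi_n$ be independent draws from $\mathcal N(0,I)$. The next two lemmas are proved in Appendix A.

**Lemma 4.4.** *There is $C_1=C_1(\gamma)$ such that, with probability $1-O(d^{-3})$, the following hold for all $\|\delta\|_2\le\sqrt\varepsilon$, all $P$ and all nonempty $J\subseteq[n]$. With $z_i=\delta+\xi_i$ and $u=|J|\log(en/|J|)$,*

$$\|\Phi z_i\|_\infty^2+1\le\ell^2\quad\text{for all }i, \tag{2}$$

$$\Big|\sum_{i=1}^nQ_P(z_i)\Big|\le C_1\big(\varepsilon n\|P\|_F+\sqrt{n\ell}\,\|P\|_1\big), \tag{3}$$

$$\Big|\sum_{i\in J}Q_P(z_i)\Big|\le C_1\big(u\|P\|_F+\sqrt{u\ell}\,\|P\|_1\big). \tag{4}$$

**Lemma 4.5.** *With probability $1-O(d^{-3})$, for all $(k^2/b)$-sparse unit vectors $v$ and all $w\in[0,1]^n$ with $\sum w_i\ge(1-C_0\varepsilon)n$,*

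$$\Big|\frac1n\sum_i w_i\langle v,\xi_i\rangle\Big|=O(\eta),\qquad\Big|\frac1n\sum_i w_i\langle v,\xi_i\rangle^2-1\Big|=O(\lambda). \tag{5}$$

## 5 A fast algorithm for robust sparse mean estimation

We first treat data whose mean is already small. Until Section 5.4, $y_1,\dots,y_n$ is an $\varepsilon$-corruption of $z_i=\delta+\xi_i$, where $\|\delta\|_2\le\sqrt\varepsilon$ and (2)–(5) hold. For $S\subseteq[n]$, let

$$M(S)=\frac1n\sum_{i\in S}(y_iy_i^T-I).$$

Most of this section proves the following guarantee for a routine called Screen.

**Theorem 5.1.** *With high probability, Screen runs in time $b^{O(1)}(n/k^2)d^{\theta(a)}$ and returns $S\subseteq[n]$ and $T\subseteq[d]$ such that:*

1. *$S$ contains at least $(1-2\varepsilon)n$ good points;*
2. *$|T|\le k^2/b$;*
3. *$T$ contains every coordinate that is exposed for $M(S)$.*

### 5.1 Additional preliminaries

Screen works in *rounds*, during each of which the set $S$ is fixed. All graph notions refer to the probe graph of the current $M(S)$. We let $\sigma_{ff'}$ be the sign of $f^TM(S)f'$ on edges, and $0$ on non-edges.

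**Degree estimates.** Let $h=k/b^4$ and $D(f)=\max\{h,|\Gamma(f)|\}$. Each round draws a fresh $V\subseteq\mathcal F$ at rate $\ell^2/h$, meaning that each probe is included independently with this probability. Define

$$\widehat D(f)=\max\{h,\ (h/\ell^2)\,|\Gamma(f)\cap V|\}.$$

By Chernoff bounds, w.h.p.

$$D(f)/2\le\widehat D(f)\le2D(f)\quad\text{for all }f. \tag{6}$$

We assume (6) in every round. The algorithm evaluates $\widehat D$ only where it is needed.

**Seeds.** Let $q=\lfloor\log_{16}b\rfloor$, and define

$$\phi(x)=\min\{1,x/(bh)\}^q,\qquad\Psi=\sum_f\phi(\widehat D(f)),\qquad\pi(f)=\phi(\widehat D(f))/\Psi.$$

Thus $\Psi$ is a smoothed count of the high-degree probes. The smoothing gives $\phi(16x)\le b\,\phi(x)$, which we use in Section 5.3.

The procedure Seed draws a *batch* of $\lceil b\ell^2N/k^2\rceil$ independent uniform pairs $(f,\zeta)\in\mathcal F\times[0,1]$. It returns the first $f$ with $\zeta\le\phi(\widehat D(f))$, or "none" if there is no such pair. Conditioned on being a probe, its output has law $\pi$.

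**Levels.** Let $t_j=2^j\rho/(8\varepsilon)$, and let $j_*=O(\ell)$ be the largest $j$ with $t_j\le2\ell^2$. For $0\le j\le j_*$, put

$$m_j=\Big\lceil\frac{b^5}{t_j}\Big\rceil,\qquad p_j=\min\Big\{1,\frac b{ht_j}\Big\},\qquad\nu_j=\frac{10^{-5}\,\varepsilon n}{2^j(j+1)^2}.$$

Since $2^j/(8k)\le t_j\le2\ell^2$, we have

$$b\le m_j\le b^6k2^{-j},\qquad p_j\le8b^52^{-j},\qquad p_jh\ge\max\Big\{\ell^2,\frac1{8b^4t_j}\Big\}. \tag{7}$$

### 5.2 The screening routine

**Algorithm 1: Screen$(y_1,\dots,y_n)$**

1. Let $S=\{i:\|\Phi y_i\|_\infty^2+1\le\ell^2\}$.
2. Begin a round by drawing a fresh $V$.
3. For $j=j_*,j_*-1,\dots,0$, run the following *trial* $\lceil\ell^2\rceil$ times. If this loop finishes, report failure.
   - Call Seed $m_j$ times to obtain $f_1,\dots,f_{m_j}$. If any call returns "none", go to Step 4.
   - Draw $W\subseteq\mathcal F$ at rate $p_j$, and set
   $$\widehat P_{ff'}=\frac{|\{s:f_s=f\}|}{m_j}\cdot\frac{\mathbf 1[f'\in W]}{p_j}\cdot\frac{\sigma_{ff'}}{\widehat D(f)}.$$
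   - Let $F=\{i\in S:|Q_{\widehat P}(y_i)|\ge t_j/4\}$. If $|F|\ge\nu_j$, delete $F$ from $S$ and go to Step 2.
4. Let $H=\{f:\widehat D(f)\ge bh\}$, and draw $U\subseteq\mathcal F$ at rate $\ell^2/h$. Return $S$ and
$$T=\{r:|\Gamma(e_r)\cap U\cap H|\ge4b\ell^2\}.$$

Every round but the last deletes a point, so there are at most $n+1$ rounds. We first show that deletions are safe.

**Lemma 5.2.** *With high probability, the set $F$ in a level-$j$ trial contains at most $\nu_j/2$ good points.*

*Proof.* If $\Psi<k^{3/2}$, each call to Seed returns a probe with probability at most $2b\ell^2/\sqrt k\le1/2$. Since $m_j\ge b$, w.h.p. the trial exits before forming $F$. So assume $\Psi\ge k^{3/2}$.

Then $m_j\max_f\pi(f)\le1/b$, so w.h.p. no probe occurs more than $\ell$ times among the seeds. By (7) and a Chernoff bound, w.h.p. $|\Gamma(f)\cap W|\le2p_jD(f)$ for all $f$. Together with (6) and (7), this gives

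$$\|\widehat P\|_1\le4,\qquad\|\widehat P\|_F^2\le4\cdot\frac{\ell}{m_jp_jh}\le\frac{32\,\ell\,t_j^2}b.$$

Let $J$ be the set of good points of $F$ whose scores have a given sign, and suppose $x=|J|/n>0$. By (4),

$$|J|t_j/4\le C_1u\|\widehat P\|_F+4C_1\sqrt{u\ell}.$$

Since $u=O(\ell|J|)$, the first term on the right is at most $|J|t_j/8$. Rearranging,

$$\frac x{\log(e/x)}\le\frac{(32C_1)^2\ell}{nt_j^2}\le\frac{(256C_1)^2}{C_\gamma}\,(\varepsilon2^{-j})^2.$$

As $\log(e/x)\le3x^{-1/3}$, we obtain $x=O(C_\gamma^{-3/4})(\varepsilon2^{-j})^{3/2}$. For large $C_\gamma$ this gives $|J|\le\nu_j/4$, uniformly in $j$. Adding the two signs proves the lemma. ∎

By (2), Step 1 deletes only bad points. By Lemma 5.2, at least half of each later deletion is bad. Thus, throughout the algorithm,

$$S\text{ contains at least }(1-2\varepsilon)n\text{ good points.} \tag{8}$$

We next show that every round makes progress.

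**Lemma 5.3.** *With high probability, a round in which (8) holds does not report failure.*

*Proof.* As before, if $\Psi<k^{3/2}$ then w.h.p. the first trial exits to Step 4. Assume $\Psi\ge k^{3/2}$. An answer of "none" only prevents failure, so we may treat the seeds as independent draws from $\pi$.

*An ideal test.* Let $P_{ff'}=\pi(f)\sigma_{ff'}/\widehat D(f)$. Probes with fewer than $h$ neighbors have total $\pi$-mass at most $N(2/b)^q=o(1)$. So (6) gives

$$1/3\le\|P\|_1\le2,\qquad\|P\|_F^2\le\frac2{\Psi h}\le\frac1{(bk)^2}.$$

By the definition of an edge,

$$\sum_{i\in S}Q_P(y_i)=n\sum_{f,f'}P_{ff'}\,f^TM(S)f'\ge\rho n/3.$$

The good points of $S$ are all the $z_i$ except those in a set $J$ of size at most $2\varepsilon n$. If $J$ is nonempty, it has $u\le3\lambda n\le n$. By (3) and (4), the good points contribute at most

$$C_1\Big(\frac{4\lambda n}{bk}+4\sqrt{n\ell}\Big)\le4C_1\rho n\big(b^{-1}+C_\gamma^{-1/2}\big)\le\rho n/12.$$

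Hence the bad points of $S$ contribute at least $\rho n/4$. Those with score below $t_0$ contribute at most $\varepsilon nt_0=\rho n/8$. By Step 1, no score exceeds $2\ell^2$.

Let $n_j$ count the bad points of $S$ with score in $[t_j,2t_j)$. It follows that $\sum_{j\le j_*}2^jn_j\ge\varepsilon n/2$. Since $\sum_j(j+1)^{-2}<2$, some level satisfies

$$n_j\ge\frac{\varepsilon n}{4\cdot2^j(j+1)^2}\ge5000\,\nu_j.$$

*The sampled test.* Fix one of these $n_j$ points $y$, and consider a trial at level $j$. The variable $Y=\mathbb E_W Q_{\widehat P}(y)$ is a sum of $m_j$ independent terms, one per seed. Each has magnitude at most $2\ell^2/m_j\le t_j/2$, and $\mathbb EY=Q_P(y)\ge t_j$. By Lemma 3.3, $|Y|\ge t_j/2$ with probability at least $1/50$.

Condition on such seeds. If $p_j=1$, then $Q_{\widehat P}(y)=Y$. Otherwise $Q_{\widehat P}(y)$ has mean $Y$ and is a sum of independent terms, one per $f'$. Each has magnitude at most $\ell^2/(p_jh)=\ell^2t_j/b\le t_j/4$, so Lemma 3.3 applies again. In both cases, $y$ lands in $F$ with overall probability at least $1/2500$.

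The fraction of the $n_j$ points that land in $F$ lies in $[0,1]$ and has mean at least $1/2500$. It is therefore at least $1/5000$ with probability at least $1/5000$, and then $|F|\ge\nu_j$. If the round reaches level $j$, w.h.p. one of its $\lceil\ell^2\rceil$ trials succeeds. ∎

*Proof of properties 1–3 in Theorem 5.1.* Property 1 is (8), and Lemma 5.3 shows that we reach Step 4. If $\Psi>k^2/b$, a call to Seed returns "none" with probability at most $e^{-\ell^2}$. So w.h.p. the last round has $|H|\le\Psi\le k^2/b$.

By (6), $H$ contains every probe with at least $2bh$ neighbors, and in particular every hub. Since $U$ is fresh, Chernoff bounds give the following two statements w.h.p.

- If $e_r$ has at least $8bh$ neighbors in $H$, then $r\in T$. As $8bh\le k/(5b^2)$, this proves property 3.
- If $e_r$ has fewer than $2bh$ neighbors, then $r\notin T$. Hence $r\in T$ implies $e_r\in H$, which proves property 2. ∎

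### 5.3 Implementing Screen

We now prove the time bound in Theorem 5.1. In this subsection, costs and matrix dimensions omit factors $b^{O(1)}$. The budget is $\mathcal B=(n/k^2)d^{\theta(a)}$, which is at least $nd$.

We first compute all vectors $\Phi y_i$, in time $nd$. Given these and the table of $\Phi\Phi^T$, the signed edges between sets $A,A'\subseteq\mathcal F$ are found by one product of shape $(|A|,n,|A'|)$.

**The number of trials.** Give a level-$j$ trial weight $2^{-j}$. A round ending in a deletion at level $j$ has total weight $O(\ell^22^{-j})$, and it deletes $\Omega(\varepsilon n2^{-j}/\ell^2)$ points. At most $2\varepsilon n$ points are ever deleted, and the last round has weight $O(\ell^2)$. Therefore

$$\text{the total weight of all trials is }O(\ell^4). \tag{9}$$

By (7), there are at most $K=b^7k$ calls to Seed. In particular, drawing all the sets $V$ and $W$ is within budget.

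**Computing scores.** Consider a level-$j$ trial whose seeds and their values $\widehat D$ are known. Write $L=\min\{2^j,k\}=d^x$, where $0\le x\le a$. By (7), up to the omitted factors there are at most $k/L$ seeds and, w.h.p., at most $d/L$ probes in $W$.

One product of shape $(k/L,n,d/L)$ finds $\widehat P$. One of shape $(k/L,d/L,n)$ finds all the vectors $\widehat P\Phi y_i$, and hence all scores. By (9), the total cost is at most

$$\frac n{k^2}\max_{0\le x\le a}d^{\,x+\omega(a-x,\,2a,\,1-x)}.$$

The exponent is convex in $x$, with endpoint values $\omega(a,2a,1)$ and $1+2a$. So this cost is at most $\mathcal B$.

**Step 4.** A product of shape $(d/k,n,d/k)$ evaluates $\widehat D$ on $U$. With high probability $|U\cap H|\le b^4k$, so a product of shape $(k,n,d)$ then finds $T$. Both are within budget.

**Calls to Seed.** Evaluating $\widehat D(f)$ directly costs $nd/k$. We can afford this only $b^{O(1)}$ times per call, so we need to skip most of each batch.

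Draw one additional set $V_0$ at rate $\ell^2/h$, and use it in all rounds. Let $\widehat D_0$ be the degree estimate it gives for the current graph. When scanning a batch, skip $(f,\zeta)$ if $\zeta>\phi(4\widehat D_0(f))$. Otherwise evaluate $\widehat D(f)$ directly and apply the original acceptance rule.

To analyze this, consider Algorithm 1 run without skipping. Its sequence of graphs is independent of $V_0$, so w.h.p. $\widehat D_0$ satisfies (6) in every round. Then $\widehat D\le4\widehat D_0\le16\widehat D$, and hence

$$\phi(\widehat D(f))\le\phi(4\widehat D_0(f))\le b\,\phi(\widehat D(f)).$$

The first inequality shows that skipping never changes the execution. The second shows that each pair that is not skipped is accepted with conditional probability at least $1/b$. So w.h.p. each call makes at most $b\ell^2$ direct evaluations, for a total cost of $nd$.

**Maintaining $\widehat D_0$.** Draw all batches $B_0,\dots,B_{K-1}$ in advance. For $f$ in a batch and $f'\in V_0$, we store $\sum_{i\in S}\langle f,y_i\rangle\langle f',y_i\rangle$. Initializing this table is one product of shape $(d/k,n,d/k)$. The rows of $B_t$ need to be current only at call $t$, when they determine $\widehat D_0$ on that batch.

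Let $F_t$ be the set of points deleted between calls $t$ and $t+1$. Just before call $t\ge1$, let $w$ be the largest power of two dividing $t$. Subtract the contribution of $F_{t-w}\cup\dots\cup F_{t-1}$ from the rows of $B_t,\dots,B_{t+w-1}$, ignoring indices beyond $K-1$.

A batch $B_{t'}$ is updated exactly at the nonzero times obtained by zeroing a suffix of the binary expansion of $t'$. The corresponding intervals $[t-w,t)$ partition $[0,t')$. So its rows are correct when they are needed.

For fixed $w$ there are at most $K/w$ updates, and they involve disjoint sets of points. Split these sets into pieces of at most $\lceil nw/K\rceil$ points. There are at most $2K/w$ pieces. Put $L=\min\{K/w,k\}=d^x$. Up to the omitted factors, the work is $L$ products of shape $(d/(kL),\,n/L,\,d/k)$, which costs

$$\frac n{k^2}\,d^{\,x+\omega(1-a-x,\,2a-x,\,1-a)}.$$

This exponent is convex on $[0,a]$, and its endpoint values are the first and third terms of $\theta(a)$. There are $O(\ell)$ values of $w$, so the total is within budget. This completes the proof of Theorem 5.1. ∎

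### 5.4 Putting it all together

**Proposition 5.4.** *Under the assumptions of this section, in time $b^{O(1)}\mathcal B$ and with probability $1-O(d^{-3})$, we can find $\widetilde\delta$ with $\|\widetilde\delta-\delta\|_{2,k}=O(\eta)$.*

*Proof.* Run Screen. By (5), the clean points restricted to any set of at most $k^2/b$ coordinates are $(C_0\varepsilon,O(\eta))$-stable. So Fact 3.1, applied to all $n$ points restricted to $T$, estimates $\delta_T$ to error $O(\eta)$. Use this estimate on $T$, and use $\bar y=\frac1n\sum_{i\in S}y_i$ outside $T$.

It remains to bound $\langle v,\bar y-\delta\rangle$ for a $k$-sparse unit vector $v$ supported outside $T$. Theorems 4.3 and 5.1 give $v^TM(S)v\le2\lambda$. Let $G$ be the set of good points of $S$. By (5) and (8),

$$\frac1n\sum_{i\in G}\langle v,y_i\rangle=\langle v,\delta\rangle\pm O(\eta),\qquad\frac1n\sum_{i\in G}\langle v,y_i\rangle^2\ge1-O(\lambda).$$

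Therefore $\frac1n\sum_{i\in S\setminus G}\langle v,y_i\rangle^2=O(\lambda)$. By Cauchy–Schwarz, the bad points contribute at most $\sqrt{\varepsilon\cdot O(\lambda)}=O(\eta)$ to $|\langle v,\bar y\rangle|$. ∎

To remove the assumption that the mean is small, we add noise and rescale. Let $\mathrm{top}_k(x)$ keep the $k$ largest coordinates of $x$ in absolute value.

**Algorithm 2: FastRobustSMean$(X_1,\dots,X_n)$**

1. Draw the probes. Let $\widehat\mu$ be the coordinatewise median, and let $s_0$ be the least power of two exceeding $\ell\sqrt{d/\varepsilon}$.
2. For $s=s_0,s_0/2,\dots,1$:
   - Let $y_i=(X_i-\widehat\mu+\sqrt{s^2-1}\,\xi_i')/s$, with fresh $\xi_i'\sim\mathcal N(0,I)$.
   - Obtain $\widetilde\delta$ from Proposition 5.4, and replace $\widehat\mu$ by $\mathrm{top}_k(\widehat\mu+s\widetilde\delta)$.
3. Return $\widehat\mu$.

*Proof of Theorem 2.2.* Let $X_i^\circ$ be the samples before corruption. In each stage, the $y_i$ are an $\varepsilon$-corruption of $\delta+\xi_i$, where

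$$\delta=(\mu-\widehat\mu)/s,\qquad\xi_i=(X_i^\circ-\mu+\sqrt{s^2-1}\,\xi_i')/s.$$

Within a stage, the $\xi_i$ are independent standard Gaussians, independent of the probes. So Lemmas 4.4 and 4.5 hold in all $O(\ell)$ stages by a union bound. They are uniform in $\delta$, so its dependence on the data causes no difficulty.

We claim that $\|\widehat\mu-\mu\|_2\le s\sqrt\varepsilon$ at the start of each stage. With high probability, every clean sample is within $\ell$ of $\mu$ in every coordinate. Then so is the median, which gives the base case.

For the inductive step we use the standard inequality

$$\|\mathrm{top}_k(x)-\mu\|_2\le3\|x-\mu\|_{2,k}.$$

To check it, let $R$ be the $k$ kept coordinates and let $R'\supseteq\operatorname{supp}\mu$ have size $k$. The left side is at most $\|(x-\mu)_R\|_2+\|(x-\mu)_{R'\setminus R}\|_2+\|x_{R'\setminus R}\|_2$. The last term is at most $\|x_{R\setminus R'}\|_2=\|(x-\mu)_{R\setminus R'}\|_2$.

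By Proposition 5.4, a stage thus ends with error $s\cdot O(\eta)$. This is at most $s\sqrt\varepsilon/2$ when $\varepsilon_0$ is a small absolute constant, which proves the claim. The last stage gives error $O(\eta)$.

The total failure probability is $O(\ell d^{-3})\le1/d$. The total time is $b^{O(1)}\mathcal B\le d^\gamma\mathcal B$ by the choice of $\beta$. We stop the algorithm if it exceeds this time. ∎

## Appendix A: Omitted Proofs from Section 4

*Proof of Lemma 4.1.* We take tensor powers of a small random matrix, which we analyze by the small-ball method (cf. [KM15]). Let $\kappa=\beta/20$. Let $A$ be a $C_2b\times b$ matrix with independent entries uniform in $[-1,1]$, where $C_2=C_2(\gamma)$ is a large integer.

Fix $y\ne0$. A row $x$ satisfies $|\langle x,y\rangle|<\kappa\|y\|_\infty$ with probability at most $\kappa$. To see this, condition on all entries except the one multiplying the largest coordinate of $y$. Slabs in $\mathbb R^b$ have VC dimension $O(b)$. So with probability $1-e^{-\Omega(b)}$, simultaneously for every $y$, all but a $2\kappa$ fraction of the rows satisfy $|\langle x,y\rangle|\ge\kappa\|y\|_\infty$. With the same probability, $\|A\|=O(\sqrt b)$.

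We claim that for every $y\in\mathbb R^{b^i}$, all but a $2i\kappa$ fraction of the entries of $A^{\otimes i}y$ have magnitude at least $\kappa^i\|y\|_\infty$. Split $y$ into $b$ parts $y^{(1)},\dots,y^{(b)}$. Then

$$\langle x\otimes x',y\rangle=\big\langle x,\ (\langle x',y^{(t)}\rangle)_{t\le b}\big\rangle.$$

Apply the inductive hypothesis to $x'$ and the part containing the largest coordinate, and then apply the property of $A$ to $x$. This proves the claim.

For a block size $g=b^i$ we have $i\le1/\beta$, so $2i\kappa\le1/10$. Cut each of twenty independent random orderings of $[d]$ into consecutive blocks of length $g$. On each block, place the rows of $g^{-1/2}A^{\otimes i}$, with $A^{\otimes0}=(1)$. Drop the surplus columns if the last block is short. This gives part (2) with $c=\kappa^{1/\beta}$.

The matrix $g^{-1/2}A^{\otimes i}$ has between $g$ and $O(g)$ rows, each of norm at most $1$. It has spectral norm $O(1)$, and it can be applied one tensor factor at a time in time $O(bg)$. There are $O(1)$ block sizes, and each coordinate lies in the support of $O(k)$ probes. Parts (1) and (4) follow.

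For part (3), reveal the positions of the elements of $R$ one at a time. Each lands in an already occupied block with probability at most $|R|g/(d-|R|)\le2/\sqrt d$. So one ordering fails with probability at most

$$2^{|R|}(2/\sqrt d)^{|R|/2}\le(3d^{-1/4})^{|R|}.$$

All twenty fail with probability at most $(3^{20}d^{-5})^{|R|}$. A union bound over $R$ and $g$ gives failure probability $O(d^{-4})$. ∎

*Proof of Lemma 4.4.* Gaussian tails give $\|\Phi\xi_i\|_\infty^2=O(\ell)$ for all $i$. Also $\|\Phi\delta\|_\infty\le1$. This proves (2). For the other bounds, expand

$$Q_P(z_i)=Q_P(\xi_i)+(\Phi\xi_i)^T(P+P^T)\Phi\delta+(\Phi\delta)^TP\,\Phi\delta. \tag{10}$$

The last term is $O(\varepsilon\|P\|_F)$. By Bernstein's inequality and a union bound, every entry of $\Phi\sum_i(\xi_i\xi_i^T-I)\Phi^T$ and of $\Phi\sum_i\xi_i$ is $O(\sqrt{n\ell})$. This proves (3).

For (4), fix the size of $J$ and let $s=\lceil u/\ell\rceil$. Since $u\ge\log(en)=\Omega(\ell)$, we have $s\ell=O(u)$. For fixed $J$ and fixed $P$ with $\|P\|_F=1$, we have $\|\Phi^TP\Phi\|_F=O(1)$. The Hanson–Wright inequality then gives

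$$\Big|\sum_{i\in J}Q_P(\xi_i)\Big|=O\big(\sqrt{|J|x}+x\big)\quad\text{with probability }1-2e^{-x}.$$

There are at most $e^u$ sets $J$ of this size. The $1/2$-nets of the unit spheres on all supports of size at most $s$ have total size $e^{O(u)}$. Take $x$ to be a large multiple of $u$. Then the sum is $O(u)\|P\|_F$ for all such $J$ and all $s$-sparse $P$.

The same union bound gives $|\langle p,\Phi\sum_{i\in J}\xi_i\rangle|=O(u)\|p\|_2$ for all $s$-sparse $p$. The failure probabilities, summed over all sizes of $J$, are $O(d^{-3})$.

If $P$ is $s$-sparse, then $P\Phi\delta$ and $P^T\Phi\delta$ are $s$-sparse and have norm $O(\|P\|_F)$. So (10) gives $|\sum_{i\in J}Q_P(z_i)|=O(u)\|P\|_F$.

For general $P$ we use the same decomposition as [Li17]. Sort the entries by magnitude and cut them into groups $P^{(1)},P^{(2)},\dots$ of size $s$. Then $\|P^{(t+1)}\|_F\le\|P^{(t)}\|_1/\sqrt s$, and so

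$$\sum_t\|P^{(t)}\|_F\le\|P\|_F+\|P\|_1/\sqrt s.$$

Since $u/\sqrt s\le\sqrt{u\ell}$, this proves (4). ∎

*Proof of Lemma 4.5.* All constants in this proof are absolute. Let $x=k^2\ell/b$. Then $x\le\lambda^2n/b\le\eta^2n$. The $1/4$-nets of the unit spheres on all supports of size $\lfloor k^2/b\rfloor$ have total size $e^{O(x)}$. Gaussian and $\chi^2$ tail bounds therefore give, for all admissible $v$,

$$\Big|\sum_i\langle v,\xi_i\rangle\Big|+\Big|\sum_i(\langle v,\xi_i\rangle^2-1)\Big|=O(\sqrt{nx})=O(\eta n).$$

Take a further union bound over the sets $J$ of size $\lceil C_0\varepsilon n\rceil$. It gives

$$\sum_{i\in J}\langle v,\xi_i\rangle^2=O\Big(|J|+x+\log\binom n{|J|}\Big)=O(\lambda n).$$

Hence $\sum_i(1-w_i)\langle v,\xi_i\rangle^2=O(\lambda n)$ for every admissible $w$. By Cauchy–Schwarz, $|\sum_i(1-w_i)\langle v,\xi_i\rangle|=O(\eta n)$. Subtracting these from the full sums, and using $\eta\le\lambda$, proves (5). ∎
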